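# $L_{1/2}$ Regularization: A Phase Transition Theory and the Optimality of the Index 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*— Phase diagram experiments suggest that $L_q$ regularization improves as $q$ decreases from 1 to 1/2 and gains little below 1/2. This observation is the usual reason for choosing $q=1/2$, but recovery theory has not singled out that index. We prove that 1/2 is a critical index at the dense end of the phase diagram. For Gaussian measurements and random amplitudes (Gaussian or Laplacian, for example), we find the asymptotic phase transition of global $L_q$ minimization, with its exact constant, as the undersampling ratio $\delta$ tends to one. The required fraction of zero entries is $(1-\delta)^{\gamma(q)+o(1)}$, where $\gamma(q)=(2-q)/(3-2q)$ for $q\le1/2$ and $\gamma(q)=1-q/2$ for $q\ge1/2$. This exponent has its unique maximum, 3/4, at $q=1/2$. Hence $L_{1/2}$ strictly outperforms any other fixed $L_q$, $0<q\le1$, once $\delta$ is close enough to one, and recovery of typical signals is not monotone in $q$. If the search is confined to the error radius of least squares, the exponent becomes $\min\{3/4,1-q/2\}$, which has the observed plateau. Iterative thresholding attains this second exponent. In particular, the *half* algorithm converges linearly to the global $L_{1/2}$ solution throughout the success region. No general first-order method improves on the exponent 3/4.**

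***Index Terms*— Compressed sensing, critical exponent, half thresholding, $L_q$ regularization, phase diagram, spherical spin glass.**

## I. Introduction

A basic sparsity problem is to recover a vector $x^*\in\mathbb R^N$ with $k$ nonzero entries from $y=Ax^*$, where $A$ is an $M\times N$ matrix and $M<N$. The $L_q$ regularization approach, $0<q\le1$, solves

$$\min_{x\in\mathbb R^N}\{\|y-Ax\|^2+\lambda\|x\|_q^q\}\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. As $\lambda\to0$, every limit point of the global solutions of (1) solves

$$\min\|x\|_q^q\quad\text{subject to}\quad Ax=y.\tag{2}$$

A phase diagram records, in the coordinates $\delta=M/N$ and $\rho=k/M$, where (2) returns $x^*$.

Which $q$ should be used? Xu, Chang, Xu, and Zhang [1] built their thresholding theory for $q=1/2$ on an empirical answer from [2]. Performance improves as $q$ decreases to 1/2, and changes little after that. The closed-form thresholding function in [1] makes $q=1/2$ convenient, but it does not explain why recovery should change its behavior at this index.

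Later theory has not explained it either. Uniform recovery of all $k$-sparse vectors can only improve as $q$ decreases [3], and the known sufficient conditions behave accordingly [4]. Wang, Xu, and Tang [5] found sharp thresholds as $\delta\to1$ for worst-case amplitudes. Their strong threshold is monotone in $q$, and their weak threshold is the same for all $q<1$. Stojnic [6] obtained one-sided bounds for general $\delta$. For random amplitudes, the replica analysis of Zheng *et al.* [7] predicts one common noiseless phase transition for all $q<1$. None of these results distinguishes 1/2.

We show that 1/2 is distinguished, and is in fact the unique best index, as $\delta\to1$. Write

$$\eta=1-M/N,\qquad \zeta=1-k/N\tag{3}$$

for the fraction of missing measurements and the fraction of zero entries. Counting dimensions requires only $\zeta>\eta$. In contrast, the $L_1$ transition [8], [9] lies at $\zeta\sim(\pi\eta/2)^{1/2}$. The two differ by a power of $\eta$, so regularizers can be ranked here by a critical exponent. Our main result (Theorem 2) locates the transition of (2) for every $q\in(0,1)$. Its exponent is

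$$\gamma(q)=\begin{cases}\dfrac{2-q}{3-2q},&0<q\le\frac12\\[2mm] 1-\dfrac q2,&\frac12\le q<1.\end{cases}\tag{4}$$

This function rises from 2/3 to 3/4 and then falls to 1/2. Thus, for problem (2) with typical signals, neither monotonicity in $q$ nor independence of $q$ holds. Table I summarizes the results.

**TABLE I.** Order of the required fraction $\zeta$ of zero entries (smaller is better)

| | $0<q<1/2$ | $q=1/2$ | $1/2<q<1$ |
|---|---|---|---|
| Global solution (sharp, Theorem 2) | $\eta^{(2-q)/(3-2q)}$ | $\eta^{3/4}\log^{3/4}(1/\eta)$ | $\eta^{1-q/2}$ |
| Within the least squares radius (sharp, Theorem 3) | $\eta^{3/4}$ | $\eta^{3/4}\log^{1/2}(1/\eta)$ | $\eta^{1-q/2}$ |
| Iterative thresholding (sufficient, Theorem 4) | $\eta^{3/4}$ | $\eta^{3/4}\log^{1/2}(1/\eta)$ | $\eta^{1-q/2}$ |

The index 1/2 arises because the derivative of $|t|^q$ is square integrable near zero exactly when $q>1/2$. Decreasing $q$ always increases the reward for the true zeros. Below 1/2, however, the small nonzero entries make the objective rough, and the resulting spurious minima outweigh the added reward.

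In fixed dimension, the change of behavior of $L_q$ estimators at $q=1/2$ is known in statistics [10], [11], and fractional Brownian limits are familiar from cusp estimation [12]. Here the dimension grows and the fluctuation competes with an atom at zero. We use Lindeberg's replacement method in the form of [13], the link between isotropic random fields and spin glasses [14], and the ground state formula of Chen and Sen [15]. On the algorithmic side, earlier analyses of the *half* algorithm give local convergence [16] or recovery under restricted isometry conditions [17]. Such conditions cannot hold when $k>M/2$, as is the case near our transitions.

Section II describes the landscape of (2), and Section III derives the phase transitions. Section IV treats thresholding algorithms, and Section V gives a lower bound for first-order methods. Section VI concludes. Two technical proofs are placed in the appendices.

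## II. Landscape of $L_q$ Regularization

### A. Notion and Notation

Fix $q\in(0,1)$. The matrix $A$ has independent $N(0,1/M)$ entries. The signal $x^*$ is independent of $A$ and has a given support $S$ of size $k\ge1$. Its nonzero entries are independent with density $p$.

*Standing assumption:* The density $p$ is even, Lipschitz, nonincreasing on $[0,\infty)$, and has a finite fourth moment.

In particular, $p(0)>0$ and $p'\in L^1\cap L^\infty$. Let $X\sim p$ and $Z\sim N(0,1)$ be independent, and put $m_r=\mathbb E|Z|^r$ and $d=N-M$. Unless stated otherwise, limits are taken along any sequence of problems with

$$N\to\infty,\qquad \eta\to0,\qquad d\ge\log N.$$

"With high probability" (w.h.p.) means with probability $1-O(1/d)$. A quantity is $o_P(1)$ if, for each fixed $\varepsilon>0$, its modulus is w.h.p. at most $\varepsilon$. Positive constants $c,C$ depend only on $p$, $q$, and parameters declared fixed. We use standard facts on nets and Gaussian matrices, and the Bernstein, Dudley, and Efron–Stein inequalities [18], [19].

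*Definition 1:* We say that $L_q$ *succeeds* if $x^*$ is the unique solution of (2). It *fails* if some feasible $x$ has $\|x\|_q<\|x^*\|_q$.

The kernel of $A$ is a uniformly distributed $d$-dimensional subspace. We realize it as the range of an $N\times d$ standard Gaussian matrix $G$, independent of $x^*$, with rows $g_i$. Put $\alpha=(1-q)/5$, so that $\mathbb E|X|^{-4\alpha}<\infty$. The Gaussian singular value bounds and Chebyshev's inequality give, w.h.p.,

$$\Big|\frac{\|Gu\|}{\sqrt N}-\|u\|\Big|\le3\sqrt\eta\,\|u\|\ \ \text{for all }u,\qquad \frac1N\sum_{i\in S}\big(|x_i^*|^2+|x_i^*|^{-2\alpha}\big)\le C.\tag{5}$$

Success means that

$$F(u)=\frac1N\big(\|x^*+Gu\|_q^q-\|x^*\|_q^q\big)\tag{6}$$

is positive for every $u\ne0$.

Set $H=\min\{1,q+1/2\}$ and

$$\omega(s)=\begin{cases}s^{q+1/2},&q<1/2\\ s\sqrt{\log(e+s^{-2})},&q=1/2\\ s,&q>1/2\end{cases}\qquad\quad \Lambda(s)=\sqrt\eta\,\frac{\omega(s)}{s^q}.\tag{7}$$

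The function $\omega$ is increasing, $\omega(s)\ge s^{q+1/2}$ for $s\le1$, and $\omega(ts)/\omega(s)\to t^H$ as $s\to0$. Also,

$$\omega(ts)\le t\,\omega(s)\ \ (t\ge1),\qquad \omega(ts)\le t^H\sqrt{1+2\log(1/t)}\;\omega(s)\ \ (t\le1).\tag{8}$$

Note that $\Lambda(s)\ge\eta^{3/4}$ for $\sqrt\eta\le s\le1$. Finally, define the positive constants

$$a=2q\int_0^\infty t^{q-1}|p'(t)|\,dt\tag{9}$$

$$\sigma^2=\begin{cases}p(0)\,m_{2q+1}\displaystyle\int_{\mathbb R}(|t+1|^q-|t|^q)^2dt,&q<1/2\\ p(0)/4,&q=1/2\\ q^2\,\mathbb E|X|^{2q-2},&q>1/2\end{cases}\tag{10}$$

$$e_H=\Big(\frac{2^{H-1}(2-H)^{2-H}}{H(1-H)^{1-H}}\Big)^{1/2}\ \ (H<1),\qquad e_1=1,\qquad b=\sigma e_H.\tag{11}$$

### B. Drift and Fluctuation of One Coordinate

Let $g\sim N(0,I_d)$ be independent of $X$, and put $f_u=|X+\langle g,u\rangle|^q-|X|^q$. Then $\mathbb Ef_u=D(\|u\|)$, where $D(s)=\mathbb E(|X+sZ|^q-|X|^q)$.

*Lemma 1:*

1) $D$ is continuous and positive on $(0,\infty)$, and $D(s)\sim as^2/2$ as $s\to0$.

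2) If $r=\|u-v\|$, then $\mathbb E|f_u-f_v|^j\le j!\,C^j\omega(r)^2r^{q(j-2)}$ for all integers $j\ge2$.

3) As $s\to0$, uniformly in $d$ and in unit vectors $u,v$,
$$\omega(s)^{-2}\,\mathbb E(f_{su}-f_{sv})^2=\sigma^2\|u-v\|^{2H}+o(1).$$

*Proof:* 1) Let $w(t)=|t|^q$ and $D_0(h)=\mathbb E(w(X+h)-w(X))$. The function $D_0$ is even. For $h\ge0$,
$$D_0'(h)=\int_0^\infty w'(t)\,[p(t-h)-p(t+h)]\,dt\ge0.$$
Since $w'\in L^1+L^\infty$ and $p'\in L^1\cap L^\infty$, the function $D_0''(h)=-\int w'(t)p'(t-h)\,dt$ is bounded and continuous, and $D_0''(0)=a$. Hence $0<D_0(h)\le Ch^2$ for $h\ne0$, and $D_0(h)\sim ah^2/2$. Now apply dominated convergence to $D(s)=\mathbb ED_0(sZ)$.

2) Put $\Delta_h(t)=|t+h|^q-|t|^q$. Subadditivity and the mean value theorem give

$$|\Delta_h(t)|\le2\min\{|h|^q,\ |h|\,|t|^{q-1}\}.\tag{12}$$

For every shift $z$,

$$\int\min\{|h|^q,\ |h|\,|t|^{q-1}\}^2\,p(t-z)\,dt\le C\omega(|h|)^2.\tag{13}$$

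Indeed, for $|h|\le1$ the integral is at most $C(|h|^{2q+1}+h^2\int_{|h|}^1t^{2q-2}dt+h^2)$. For $|h|>1$ it is at most $|h|^{2q}$.

Let $V(h,z)=\int\Delta_h(t)^2p(t-z)\,dt$. Given $g$, the second moment of $f_u-f_v$ is $V(\langle g,u-v\rangle,\langle g,v\rangle)$. Also, $|f_u-f_v|\le|\langle g,u-v\rangle|^q$. By (8) and (13), the $j$th moment is at most $C\omega(r)^2r^{q(j-2)}\mathbb E(1+|Z|)^j$. This proves 2).

3) We first show that, as $h\to0$ with $z=O(|h|)$,
$$V(h,z)\sim(\sigma^2/m_{2H})\,\omega(|h|)^2.$$

*Case 1: $q<1/2$.* We have $V(h,z)=|h|^{2q+1}\int\Delta_1(t)^2p(ht-z)\,dt$ and $\Delta_1\in L^2$. Dominated convergence applies.

*Case 2: $q=1/2$.* Fix a large $L$. The ranges $|t|\le L|h|$ and $|t|\ge1/L$ contribute $O_L(h^2)$. Between them, $\Delta_h(t)^2=(1+O(1/L))h^2/(4|t|)$ and $p(t-z)=p(0)+O(1/L)$. Integrating and then letting $L\to\infty$ gives $V(h,z)\sim\frac14p(0)h^2\log h^{-2}$.

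*Case 3: $q>1/2$.* Here $\Delta_h/h\to w'$ pointwise, with square dominated by $4|t|^{2q-2}\in L^1+L^\infty$. Moreover, $p(\cdot-z)\to p$ uniformly and in $L^1$. Thus $V(h,z)/h^2\to\mathbb Ew'(X)^2$.

The moment in 3) depends on $u,v$ only through their angle, so we may take $d=2$. By compactness, it suffices to consider sequences $s\to0$ along which $u$ and $v$ converge. If the two limits coincide, use 2) and (8). Otherwise, use the asymptotics of $V$ and dominated convergence, with dominating function $C(1+\|g\|)^2$. ∎

### C. Uniform Estimates

Let $f_{u,i}=|x_i^*+\langle g_i,u\rangle|^q-|x_i^*|^q$, and define the centered process
$$W(u)=\frac1N\sum_{i\in S}\big(f_{u,i}-D(\|u\|)\big).$$
We use Bernstein's inequality in the following form. Suppose $\mathbb E|Y|^j\le j!\,C^jv^2\nu^{j-2}$ for all $j\ge2$. Then a centered sum of $n$ independent copies of $Y$ has modulus at most $C'(v\sqrt{nx}+\nu x)$ with probability at least $1-2e^{-x}$.

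*Lemma 2:* Let $s>0$ and $t\ge1$. With probability at least $1-e^{-td}$,

$$|W(u)-W(v)|\le C\varepsilon^{q/2}\big(\omega(s)\sqrt{t\eta}+s^qt\eta\big)\tag{14}$$

whenever $\|u\|,\|v\|\le s$, $\|u-v\|\le\varepsilon s$, and $0<\varepsilon\le1$. Moreover, for any given set $I$ of $n$ indices, w.h.p. for all $u$,

$$\Big|\sum_{i\in I}|\langle g_i,u\rangle|^q-nm_q\|u\|^q\Big|\le C(\sqrt{nd}+d)\|u\|^q.\tag{15}$$

*Proof:* Let $\mathcal N_j$ be a $2^{-j}s$-net of the ball of radius $s$, with $\mathcal N_0=\{0\}$ and $|\mathcal N_j|\le(3\cdot2^j)^d$. For $j\ge1$, consider the pairs in $\mathcal N_{j-1}\cup\mathcal N_j$ at distance at most $2^{2-j}s$. There are at most $e^{Cjd}$ of them. By Lemma 1 and Bernstein's inequality, except with probability $2^{-j}e^{-td}$, the increment of $W$ over each pair is at most
$$C\big(\omega(2^{-j}s)\sqrt{jt\eta}+(2^{-j}s)^qjt\eta\big).$$
Choose $l\ge1$ with $2^{-l}\le\varepsilon\le2^{1-l}$. Join $u$ to $v$ through their nearest points in the nets $\mathcal N_j$, $j\ge l$. Summing the increments and using (8) gives (14).

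The function $|\langle g,u\rangle|^q$ satisfies the moment bound of Lemma 1 with $r^q$ in place of $\omega(r)$. The same argument, with $n$ summands and $s=t=1$, proves (15) on the unit sphere. Homogeneity extends it to all $u$. ∎

Applying (15) to the complement of $S$, we obtain, w.h.p. and uniformly in $u$,

$$F(u)=\big(\zeta m_q+O(\sqrt{\zeta\eta}+\eta)\big)\|u\|^q+(1-\zeta)D(\|u\|)+W(u).\tag{16}$$

The next lemma excludes competitors very close to $x^*$.

*Lemma 3:* Fix $c_0>0$. Suppose $\sqrt\eta\le s\le1$ and $\zeta\ge c_0\Lambda(s)$. There is a constant $r_1>0$ such that, w.h.p., $F(u)>0$ for $0<\|u\|\le r_1s$.

*Proof:* Since $\zeta\ge c_0\eta^{3/4}$, the first term of (16) is at least $\frac12\zeta m_q\|u\|^q$. Interpolating in (12) gives $|\Delta_h(t)|\le2|t|^{-\alpha}|h|^{q+\alpha}$. The Cauchy–Schwarz and Jensen inequalities and (5) then yield

$$F(u)\ge\tfrac12\zeta m_q\|u\|^q-C\|u\|^{q+\alpha}.\tag{17}$$

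This is positive for $0<\|u\|\le\eta^{1/\alpha}$.

For the other scales, apply (14) with $v=0$, radius $2^{-j}s$, and $t=j$, where $1\le j\le C\log(1/\eta)$. The exceptional probabilities sum to $O(e^{-d})$. On the shell $2^{-j-1}s\le\|u\|\le2^{-j}s$, (8) gives
$$|W(u)|/\|u\|^q\le Cj\,2^{-j(H-q)}\Lambda(s)+C\eta\log(1/\eta).$$
Since $H>q$, this is less than $\zeta m_q/2$ once $j$ exceeds a constant. As $D\ge0$, the lemma follows from (16). ∎

### D. Depth of the Fluctuation

We now determine the minimum of $W$ on a sphere. Its Gaussian counterpart is computed in Appendix A.

*Lemma 4:* There is a continuous centered Gaussian field $B$ on the unit sphere of $\mathbb R^d$ with $\mathbb E(B(u)-B(v))^2=\|u-v\|^{2H}$, and $d^{-1/2}\,\mathbb E\max B\to e_H$ as $d\to\infty$.

*Theorem 1:* If $s\to0$ and $\eta/s\to0$, then

$$\min_{\|u\|=s}W(u)=-\big(b\sqrt{1-\zeta}+o_P(1)\big)\sqrt\eta\,\omega(s).\tag{18}$$

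*Proof:* For unit vectors $u$ and $i\in S$, put $Y_i(u)=(D(s)-f_{su,i})/\omega(s)$. We must show that
$$(Nd)^{-1/2}\max_u\sum_iY_i(u)=b\sqrt{1-\zeta}+o_P(1).$$
Let $\nu=s^q/\omega(s)$. For small $s$ we have $1\le\nu\le s^{-1/2}$, so $\nu\sqrt\eta\to0$. By Lemma 1, $\mathbb E|Y_i(u)|^j\le j!\,C^j\nu^{j-2}$.

*Step 1: Discretization.* Fix $\varepsilon\in(0,1)$ and $L>1$. Let $\mathcal N$ be an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^d$ points. By (14), restricting the maximum to $\mathcal N$ changes it w.h.p. by at most $C\varepsilon^{q/2}\sqrt{Nd}$. Put $\beta=L\sqrt\eta$. For $U\in\mathbb R^{\mathcal N}$, let
$$\Phi(U)=\beta^{-1}\log\sum_{u\in\mathcal N}e^{\beta U(u)}.$$
Then $0\le\Phi(U)-\max U\le L^{-1}\log(3/\varepsilon)\sqrt{Nd}$.

*Step 2: Gaussian replacement.* Write $[\,\cdot\,]$ for the average over $\mathcal N$ with weights proportional to $e^{\beta U}$. Then
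$$\Phi(U+Y)-\Phi(U)=\beta^{-1}\log[e^{\beta Y}]=[Y]+\frac\beta2\big([Y^2]-[Y]^2\big)+R.$$
The third derivative of $t\mapsto\log[e^{tY}]$ is a third central moment under tilted weights. For $0\le t\le\beta$, its modulus is at most
$$8\frac{[|Y|^3e^{tY}]}{[e^{tY}]}\le8\,[|Y|^3e^{\beta|Y|}]\,[e^{\beta|Y|}]\le8\,[|Y|^3e^{2\beta|Y|}].$$
Here we used Jensen's inequality and then Chebyshev's association inequality. Hence $|R|\le2\beta^2[|Y|^3e^{2\beta|Y|}]$.

Let $\Gamma_i$, $i\in S$, be independent centered Gaussian vectors with the covariance of $Y_i$. Since $\beta\nu\to0$, the moment bounds give $\mathbb E|Y_i(u)|^3e^{2\beta|Y_i(u)|}\le C\nu$. The same bound holds for $\Gamma_i(u)$, whose variance is bounded. Replace the $Y_i$ by the $\Gamma_i$ one at a time, taking $U$ to be the sum of the other terms. The weights are independent of the term being replaced, so the first- and second-order terms cancel in expectation. Therefore
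$$\Big|\mathbb E\Phi\Big(\sum Y_i\Big)-\mathbb E\Phi\Big(\sum\Gamma_i\Big)\Big|\le CN\beta^2\nu=CL^2\nu\sqrt\eta\,\sqrt{Nd}=o(\sqrt{Nd}).$$

*Step 3: Concentration.* We also have $|\Phi(U+Y)-\Phi(U)|\le[|Y|e^{\beta|Y|}]$. For $Y=Y_i$, the right side has bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}\Phi(\sum Y_i)\le CN$. Thus $\Phi(\sum Y_i)/\sqrt{Nd}$ differs from its mean by $o_P(1)$.

*Step 4: Identification.* Suppose the increment variances of two centered Gaussian vectors in $\mathbb R^n$ differ by at most $\chi$. Then their expected maxima differ by at most $\sqrt{\chi\log n}$ [20]. By part 3) of Lemma 1,
$$\mathbb E\max_{\mathcal N}\sum\Gamma_i=\sqrt k\,\Big(\sigma\,\mathbb E\max_{\mathcal N}B+o(\sqrt d)\Big).$$
By Dudley's inequality, $\mathbb E\max_{\mathcal N}B$ is within $C\varepsilon^{q/2}\sqrt d$ of $\mathbb E\max B$. Apply Lemma 4 and recall that $k=(1-\zeta)N$. Choosing first $\varepsilon$ small and then $L$ large proves (18). ∎

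Suppose now that $\zeta\to0$ and $\sqrt\eta\le s\to0$, and put $\kappa=\zeta/\Lambda(s)$. Fix $0<r_1<r_2$. Apply Theorem 1 at finitely many radii, and use (14) to pass between them. Since $\eta=o(\Lambda(s))$, (16) and Lemma 1 give, w.h.p. and uniformly for $r\in[r_1,r_2]$,

$$\frac{\min_{\|u\|=rs}F(u)}{\sqrt\eta\,\omega(s)}=(1+o(1))\Big(\kappa m_qr^q+\frac{s^2}{\sqrt\eta\,\omega(s)}\,\frac{ar^2}2\Big)-br^H+o_P(1).\tag{19}$$

This one-dimensional profile determines both phase transitions below.

## III. Phase Transition Theory

### A. Global Solutions: Optimality of the Index 1/2

Since $q<H<2$, the constant

$$K_q=\frac1{m_q}\max_{r>0}\Big\{br^{H-q}-\frac a2r^{2-q}\Big\}\tag{20}$$

is positive and finite. Define

$$\zeta_q(\eta)=K_q\times\begin{cases}\eta^{(2-q)/(3-2q)},&q<1/2\\ (\eta\log(1/\eta))^{3/4},&q=1/2\\ \eta^{1-q/2},&q>1/2.\end{cases}\tag{21}$$

*Theorem 2:* Fix $\varepsilon\in(0,1)$.

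1) If $\zeta\ge(1+\varepsilon)\zeta_q(\eta)$, then $L_q$ succeeds w.h.p.

2) If $\zeta\le(1-\varepsilon)\zeta_q(\eta)$, then $L_q$ fails w.h.p.

*Proof:* In the three cases of (21), take respectively
$$s=\eta^{1/(3-2q)},\qquad s=(\eta\log(1/\eta))^{1/2},\qquad s=\eta^{1/2}.$$
Then $s\ge\sqrt\eta$, $\sqrt\eta\,\omega(s)\sim s^2$, and $\zeta_q(\eta)\sim K_q\Lambda(s)$. The profile in (19) becomes
$$\kappa m_qr^q+\frac a2r^2-br^H.$$
Under the hypothesis of 2), it is negative and bounded away from zero at the maximizer in (20). This proves 2). We prove 1) in three steps.

*Step 1: Distant points.* We have $|t+h|^q-|t|^q\ge|h|^q-2|t|^q$. By (5), and by (15) with all $N$ indices, $F(u)\ge\frac12m_q\|u\|^q-C$. Thus $F(u)>0$ for $\|u\|\ge R_0$, where $R_0$ is a constant.

*Step 2: Reduction to $\zeta\to0$.* By passing to subsequences, we may assume that either $\zeta\to0$ or $\zeta$ is bounded away from zero. In the second case, (17) gives positivity on a punctured ball of fixed radius. On the remaining annulus, positivity follows from (16), because (14) gives $\sup_{\|u\|\le R_0}|W(u)|\le C\sqrt\eta$. So assume $\zeta\to0$.

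*Step 3: The remaining scales.* Apply (14) with radius $2^js\le2R_0$ and $t=j\ge1$. Since $\eta s^q\le s^2$, on the shell $2^{j-1}s\le\|u\|\le2^js$ we have
$$|W(u)|\le Cj2^js^2,\qquad D(\|u\|)\ge c4^js^2.$$
Hence $F(u)>0$ for $r_2s\le\|u\|\le R_0$, where $r_2$ is a large constant. Lemma 3 covers $0<\|u\|\le r_1s$. For $r\in[r_1,r_2]$, (20) shows that the right side of (19) is w.h.p. at least $\frac12\varepsilon K_qm_qr_1^q>0$. This completes the proof. ∎

The theorem has the following consequence for the usual phase diagram, where $\delta$ and $\rho$ are fixed and $N\to\infty$.

*Corollary 1:* Let $q\in(0,1]$ with $q\ne1/2$. There is $\delta_q<1$ such that, for each $\delta\in(\delta_q,1)$, there are $\rho_1<\rho_2<1$ with the following properties. If $M/N\to\delta$ and $k/M\to\rho$, then:

1) $L_{1/2}$ succeeds with probability tending to one whenever $\rho<\rho_2$;

2) $L_q$ succeeds with probability tending to zero whenever $\rho>\rho_1$.

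Moreover, $(1-\rho_2)/(1-\rho_1)\to0$ as $\delta\to1$.

*Proof:* Put $\eta=1-\delta$ and $\zeta_1(\eta)=(\pi\eta/2)^{1/2}$. Define $\rho_1,\rho_2$ by
$$1-\delta\rho_1=\zeta_q(\eta)/3,\qquad 1-\delta\rho_2=3\zeta_{1/2}(\eta).$$
We have $\eta=o(\zeta_{1/2})$ and $\zeta_{1/2}=o(\zeta_q)$. This gives the ordering and the last assertion.

Suppose that 1), or 2) with $q<1$, were false at points $\delta_n\to1$. For each $n$ there would be $c_n>0$ and arbitrarily large problems whose exceptional probability is at least $c_n$. Choose one so large that $d\ge\max\{n/c_n,\log N\}$, $d/N\le2(1-\delta_n)$, and the relevant hypothesis of Theorem 2 holds with $\varepsilon=1/2$. The resulting sequence contradicts the bound $O(1/d)$ in that theorem.

For $q=1$, the transition is at $\delta=\min_{t\ge0}\{(1-\zeta)(1+t^2)+\zeta\,\mathbb E(|Z|-t)_+^2\}$ [8], [9]. Expanding at $t=0$ gives $\zeta\sim\zeta_1(\eta)$, and 2) follows. ∎

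*Remark 1:* For $q=1/2$, the profile equals $\frac a2\{(r-b/a)^2+\lambda r^{1/2}\}$ up to an additive constant, with $\lambda=2\kappa m_{1/2}/a$. This is the scalar problem solved in [1]. The phase transition therefore occurs exactly when $b/a$ equals the *half* threshold $(\sqrt[3]{54}/4)\lambda^{2/3}$. Explicitly,
$$K_{1/2}=\frac{(p(0)/9)^{3/4}}{m_{1/2}\sqrt a}.$$
For standard Gaussian amplitudes, $a=qm_q$ and $K_{1/2}\approx0.183$.

*Remark 2:* The function (6) is also the objective of $L_q$ regression with Gaussian design $G$ and error vector $x^*$. Suppose only a small fraction $\zeta$ of the observations is uncorrupted. By Theorem 2, the number of observations needed for exact decoding has order $d\zeta^{-4/3}\log(1/\zeta)$ for $q=1/2$, and order $d\zeta^{-1/\gamma(q)}$ for other $q$. For arbitrary oblivious errors, a harder model, the scaling in [21], [22] is quadratic in $1/\zeta$.

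### B. Local Solutions: The Plateau Below 1/2

Experiments use local solvers and so need not see the global solution. The minimum-norm least squares solution already has error of order $\sqrt d$, which corresponds to $\|u\|$ of order $\sqrt\eta$. For $q\le1/2$, the competitors responsible for the transition in Theorem 2 are much farther from $x^*$. This motivates a second notion.

*Definition 2:* For fixed $R>0$, $L_q$ *succeeds within radius $R$* if $x^*$ is the unique minimizer of (2) among feasible points with $\|x-x^*\|\le R\sqrt d$.

Put

$$\ell_q(\eta)=\begin{cases}\eta^{3/4},&q<1/2\\ \eta^{3/4}\log^{1/2}(1/\eta),&q=1/2\\ \eta^{1-q/2},&q>1/2.\end{cases}\tag{22}$$

For $q\le1/2$, let $K_q(R)=b\sqrt R/m_q$. For $q>1/2$, define $K_q(R)$ by (20) with the maximum restricted to $r\le R$.

*Theorem 3:* Fix $R>0$ and $\varepsilon\in(0,1)$. If $\zeta\ge(1+\varepsilon)K_q(R)\ell_q(\eta)$, then w.h.p. $L_q$ succeeds within radius $R$. If $\zeta\le(1-\varepsilon)K_q(R)\ell_q(\eta)$, then w.h.p. it does not.

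*Proof:* By Theorem 2, we may assume $\zeta\to0$. Take $s=\sqrt\eta$, so that $\Lambda(s)\sim\ell_q(\eta)$. By (5), the admissible set of $u$ lies between two balls of radius $(R+o(1))s$. The factor $s^2/(\sqrt\eta\,\omega(s))$ in (19) equals 1 if $q>1/2$. If $q\le1/2$, it tends to 0 and $H-q=1/2$.

In both cases, the profile is positive on $(0,R]$ when $\kappa>K_q(R)$, and negative at some $r<R$ when $\kappa<K_q(R)$. Since $K_q(R)$ is continuous in $R$, the theorem follows from (19) and Lemma 3. ∎

The local exponent is thus $\min\{3/4,1-q/2\}$. It improves strictly as $q$ decreases to 1/2 and is constant afterwards. This has the form of the empirical rule reported in [1], [2].

## IV. Thresholding Algorithms

We show that the iteration of [1], with decreasing thresholds, reaches the local transition up to a constant factor. Decreasing thresholds are a standard device; see [23] for their use in robust regression.

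### A. Thresholding Function and Parameter Setting

Let $\theta=2(1-q)/(2-q)$ and $\lambda=(\theta\tau)^{2-q}/(1-q)$. The scalar problem $\min_z\{(z-t)^2+\lambda|z|^q\}$ is solved by an odd function $T_\tau(t)$ that vanishes for $|t|\le\tau$. For $t>\tau$, it is the root $z>\theta\tau$ of $z+\frac12\lambda qz^{q-1}=t$ [24]. For $q=1/2$, this is the *half* thresholding function of [1].

By scaling, $t-T_\tau(t)=\tau\psi(t/\tau)$, where $\psi(t)=t-T_1(t)$. For $t>1$ and $z=T_1(t)$, the root equation gives
$$\psi(t)=(1-\theta)(z/\theta)^{q-1},\qquad\theta t\le z\le t,\qquad dt/dz\ge1-q/2.$$
Consequently $\psi$ is odd, $\psi(t)=t$ on $[0,1]$, and

$$ct^{q-1}\le\psi(t)\le t^{q-1},\qquad -Ct^{q-2}\le\psi'(t)\le0\qquad(t>1).\tag{23}$$

In particular, $|\psi|\le1$, and $\psi$ has total variation 4.

In this section, we multiply $A$ and $y$ by $(AA^T)^{-1/2}$. This leaves (2) unchanged and makes the rows of $A$ orthonormal. With $T_\tau$ applied to each coordinate, the algorithm starts at $x_0=0$ and sets

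$$x_{n+1}=T_{\tau_n}\big(x_n+A^T(y-Ax_n)\big),\qquad \tau_n=\sqrt{\eta/M}\,\|y\|\,(1-\eta^{3/4})^n.\tag{24}$$

It requires no knowledge of $k$ or $p$.

### B. Convergence Analysis

The next lemma, proved in Appendix B, bounds the disturbance caused by the nonzero entries.

*Lemma 5:* Fix $L\ge1$. W.h.p., for all $0<\tau\le L\sqrt\eta$ and $\|u\|\le L\sqrt\eta$, the vector
$$Q(\tau,u)=\frac1N\sum_{i\in S}\psi\Big(\frac{x_i^*+\langle g_i,u\rangle}\tau\Big)g_i$$
satisfies $\|Q(\tau,u)\|\le C_L\ell_q(\eta)$.

*Theorem 4:* There is a constant $C_0$ such that, if $\zeta\ge C_0\ell_q(\eta)$, then w.h.p. the iterates (24) satisfy
$$\|x_{n+1}-x^*\|\le5\sqrt N\,\tau_n\qquad\text{for all }n\ge0.$$

*Proof:* Let $P=I-A^TA$ be the projection onto $\ker A$, and let $e_n=P(x_n-x^*)$. The argument of $T_{\tau_n}$ in (24) is $x^*+e_n$. With $w_n=\tau_n\psi((x^*+e_n)/\tau_n)$, we have
$$x_{n+1}-x^*=e_n-w_n,\qquad e_{n+1}=P(e_n-w_n),\qquad\|w_n\|\le\sqrt N\tau_n.$$
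It suffices to prove by induction that $\|e_n\|\le4\sqrt N\tau_n$.

By rotation invariance, w.h.p. $\|e_0\|^2=\|Px^*\|^2\le2\eta\|x^*\|^2$. Since $\|y\|^2=\|x^*\|^2-\|e_0\|^2$, this gives $\|e_0\|\le2\sqrt N\tau_0$. By (5), we can also fix $L$ so that $8\tau_0\le L\sqrt\eta$ w.h.p.

Assume the bound at step $n$. If $\|e_n\|\le2\sqrt N\tau_n$, then $\|e_{n+1}\|\le3\sqrt N\tau_n\le4\sqrt N\tau_{n+1}$. Otherwise, (5) shows that $e_n=Gu$ with $\tau_n\le\|u\|\le8\tau_n$. Split $w_n=w'+w''$, with $w'$ supported off $S$ and $w''$ supported on $S$.

Each nonzero entry of $w'$ has the sign of the corresponding entry of $e_n$, and no larger modulus. Hence
$$\|e_n-w'\|^2\le\|e_n\|^2-\langle e_n,w'\rangle.$$
By (23), $t\psi(t)\ge c\min\{t^2,|t|^q\}\ge c'(|t|^q-m_q/4)$. Together with (15) and $\|u\|\ge\tau_n$, this gives $\langle e_n,w'\rangle\ge c''\zeta N\tau_n^2$. Therefore
$$\|e_n-w'\|\le4\sqrt N\tau_n(1-c_1\zeta)$$
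for a constant $c_1>0$.

By (5) and Lemma 5,
$$\|Pw''\|\le2N^{-1/2}\|G^Tw''\|\le2C_L\sqrt N\tau_n\ell_q(\eta).$$
It follows that $\|e_{n+1}\|\le4\sqrt N\tau_n(1-c_1\zeta+C_L\ell_q(\eta)/2)$. For $C_0$ large, the last factor is at most $1-\eta^{3/4}$. This completes the induction. ∎

*Corollary 2:* Fix $\varepsilon>0$. If $\zeta\ge(1+\varepsilon)\zeta_{1/2}(\eta)$, then w.h.p. the *half* algorithm (24) converges to the unique global solution of (2) with $q=1/2$. It reaches relative error $\varepsilon'<1/2$ in $O(\eta^{-3/4}\log(1/\varepsilon'))$ iterations.

*Proof:* Since $\ell_{1/2}=o(\zeta_{1/2})$, Theorems 2 and 4 both apply. ∎

*Remark 3:* For every $q\le1/2$, the range $C_0\ell_q\le\zeta\le(1-\varepsilon)\zeta_q$ is nonempty when $\eta$ is small. In this range, thresholding recovers $x^*$ although global minimization does not. Experiments with such solvers can therefore miss the deterioration of global $L_q$ solutions below 1/2.

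## V. A Limit for First-Order Methods

Could another nonlinearity improve the exponent 3/4? We answer this for the *general first-order methods* of Celentano, Montanari, and Wu [25]. Such a method performs a fixed, arbitrarily large number of multiplications by $A$ and $A^T$. Between them, it applies coordinatewise Lipschitz functions to $y$ and the earlier iterates. The functions may depend on the law of the signal.

In this section, $A$ is the original Gaussian matrix, and $M/N\to\delta=1-\eta$ with $\eta$ fixed. The entries of $x^*$ are independent copies of a variable $\Theta$ that equals 0 with probability $\zeta$ and otherwise has density $p$. There is no side information. Let $\operatorname{mmse}(v)$ be the minimum mean square error of estimating $\Theta$ from $\Theta+\sqrt vZ$.

For noiseless linear measurements, [25, Theorem 1] states that the output $\hat x$ after $n$ iterations satisfies, in probability,

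$$\lim_{N\to\infty}\frac{\|\hat x-x^*\|^2}N\ge\operatorname{mmse}(v_n),\qquad v_0=\infty,\quad v_{j+1}=\frac{\operatorname{mmse}(v_j)}\delta.\tag{25}$$

*Theorem 5:* Suppose also that $p$ has finite Fisher information. There are $c,\eta_0>0$ such that, if $\eta<\eta_0$ and $\zeta\le c\eta^{3/4}$, every general first-order method has $\lim N^{-1}\|\hat x-x^*\|^2\ge c\eta$.

*Proof:* Let $\phi_s$ be the $N(0,s^2)$ density, and put $p_s=p*\phi_s$. The density of $\Theta+sZ$ is $f=\zeta\phi_s+(1-\zeta)p_s$. Write $I(f)=\int f'^2/f$. There is $t_0>0$ such that $p_s\ge p(0)/2$ on $[-t_0,t_0]$ for all small $s$. Since $I(p_s)\le I(p)$, for $\zeta\le1/2$ and small $s$ we have
$$I(f)\le2I(p)+C\zeta^2\int\phi_s'^2+2\zeta\int_{|t|>t_0}\frac{\phi_s'^2}{\phi_s}\le C_1(1+\zeta^2s^{-3}).$$
Take $s^2=\eta/(2C_1)$. If $\zeta^2\le s^3$, then $s^2I(f)\le\eta$. Brown's identity [26] gives
$$\operatorname{mmse}(s^2)=s^2-s^4I(f)\ge\delta s^2.$$
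Since $\operatorname{mmse}$ is nondecreasing, induction in (25) gives $v_n\ge s^2$ for all $n$. The limiting error is thus at least $\delta s^2$. ∎

The iteration (24) is discontinuous and preconditioned, so it does not literally belong to this class. Theorem 5 is a benchmark: the *half* algorithm, without knowledge of $p$, matches it up to a factor $O(\log^{1/2}(1/\eta))$.

## VI. Conclusion

We have given a mathematical basis for the special role of $L_{1/2}$ regularization proposed in [1], [2]. At the dense end of the phase diagram, the following hold.

1) The index 1/2 is the unique maximizer of the critical exponent of global $L_q$ minimization.

2) Within the least squares radius, the exponent improves until $q=1/2$ and is constant below it.

3) The *half* algorithm computes the global $L_{1/2}$ solution throughout the success region.

4) The exponent 3/4 cannot be improved by general first-order methods.

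These statements concern a fixed $q$ as $\delta\to1$, and they are not uniform as $q\to0$. They assume an amplitude density that is positive at zero, so they do not cover $\pm1$ signals. For $q<1/2$, the gap between exponents is less than 1/12, and the strict advantage of $L_{1/2}$ may appear only for very small $\eta$. We do not claim that 1/2 is the best index at moderate undersampling ratios.

## Appendix A
## Maximum of the Fractional Field

We prove Lemma 4. If $H=1$, take $B(u)=\langle g,u\rangle$, whose maximum is $\|g\|$. For $H<1$, let
$$\xi(r)=2^{H-1}\big(1-(1-r)^H\big)=\sum_{j\ge1}c_jr^j.$$
The coefficients $c_j$ are positive and summable. Hence $\xi(\langle u,v\rangle)$ is a covariance on the sphere. Its field $B$ has the required increments, and so has a continuous version.

Let $\xi_n$ be the truncation of $\xi$ at degree $n\ge2$. Write $B=B_n+B_n'$, with independent summands of covariance $\xi_n$ and $\xi-\xi_n$. The increment variances of $B_n'$ are at most $\min\{\|u-v\|^{2H},4\sum_{j>n}c_j\}$. By Dudley's inequality, $d^{-1/2}|\mathbb E\max B-\mathbb E\max B_n|\to0$ as $n\to\infty$, uniformly in $d$.

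The field $\sqrt d\,B_n$ is a spherical mixed spin glass. By rotation invariance, its linear part may be replaced by a deterministic external field of strength $\sqrt{c_1}$. This changes $\mathbb E\max B_n$ by $O(1)$. The formula of Chen and Sen [15, Theorem 1] gives

$$\lim_{d\to\infty}\frac{\mathbb E\max B_n}{\sqrt d}=E_n:=\inf_\varphi\frac12\Big\{c_1\varphi(0)+\int_0^1\Big(\xi_n''\varphi+\frac1\varphi\Big)dr\Big\}.\tag{26}$$

The infimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$. In the notation of [15], $\varphi(r)=L-\int_0^r\alpha$.

Put $r_0=1/(2-H)$. Since $\xi''(r)=2^{H-1}H(1-H)(1-r)^{H-2}$, we have $\xi'(r_0)=r_0\xi''(r_0)$. Direct integration gives

$$\sqrt{r_0\xi'(r_0)}+\int_{r_0}^1\sqrt{\xi''(r)}\,dr=e_H.\tag{27}$$

*Upper bound.* The function $\varphi_*(r)=\xi''(\max\{r,r_0\})^{-1/2}$ is nonincreasing and concave. Insert $\varphi_*+\varepsilon$ into (26), let $\varepsilon\to0$, and use $\xi_n''\le\xi''$. By (27), $E_n\le e_H$.

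*Lower bound.* For $r\le r_0$,
$$r\xi_n''(r)-\xi_n'(r)=-c_1+\sum_{j=3}^nj(j-2)c_jr^{j-1}\le r_0\xi''(r_0)-\xi'(r_0)=0.$$
Thus $\xi_n'(r)/r$ is nonincreasing on $(0,r_0]$. For every admissible $\varphi$, integration by parts gives
$$c_1\varphi(0)+\int_0^{r_0}\xi_n''\varphi=\xi_n'(r_0)\varphi(r_0)+\int_0^{r_0}\xi_n'|\varphi'|\ge\frac{\xi_n'(r_0)}{r_0}\int_0^{r_0}\varphi.$$
The arithmetic–geometric mean inequality now yields
$$E_n\ge\sqrt{r_0\xi_n'(r_0)}+\int_{r_0}^1\sqrt{\xi_n''(r)}\,dr.$$
By monotone convergence and (27), the right side tends to $e_H$. Hence $E_n\to e_H$, and Lemma 4 follows. ∎

## Appendix B
## Uniform Bound on the Thresholding Residual

We prove Lemma 5. Constants may depend on $L$. Put $s=L\sqrt\eta$ and $\chi=\eta^{1+1/(1-q)}$. Let $\mathcal T$ be the set of positive multiples of $\chi$ not exceeding $s+\chi$. Since $d\ge\log N\ge\log(1/\eta)$, we have $|\mathcal T|\le e^{Cd}$. Take the nets $\mathcal N_0,\dots,\mathcal N_J$ from Lemma 2, where $J=O(\log(1/\eta))$ is chosen so that $2^{-J}s\le\eta\chi$.

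*Step 1: Points of the nets.* Fix $\tau\in\mathcal T$ and a unit vector $v$, and put
$$Y_u=\psi\big((X+\langle g,u\rangle)/\tau\big)\langle g,v\rangle.$$
We have $\mathbb E\psi(X/\tau)=0$ and $|\psi(t)|\le\min\{1,|t|^{q-1}\}$. Hence
$$|\mathbb E\psi((X+h)/\tau)|\le|h|\,\tau^{1-q}\sup_z\int|t|^{q-1}|p'(t-z)|\,dt\le C|h|s^{1-q}.$$
For $\|u\|\le s$, it follows that $|\mathbb EY_u|\le Cs^{2-q}\le C\ell_q$.

By (13), $\mathbb E\psi(X/\tau)^2\le C\omega(s)^2s^{-2q}$. Since $|\psi|\le1$ and $\psi$ has total variation 4,
$$\mathbb E\big(\psi((X+h)/\tau)-\psi((X+h')/\tau)\big)^2\le8p(0)|h-h'|.$$
Consequently, for $j\ge2$,
$$\mathbb E|Y_0|^j\le j!\,C^j\omega(s)^2s^{-2q},\qquad\mathbb E|Y_u-Y_{u'}|^j\le j!\,C^j\|u-u'\|.$$
Apply Bernstein's inequality at $u=0$ and along the links between successive nets. Take a union bound over the links, over $\mathcal T$, and over $v$ in a $1/2$-net of the sphere with at most $5^d$ points. W.h.p., for all $(\tau,u)\in\mathcal T\times\mathcal N_J$,
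$$\|Q(\tau,u)\|\le C\Big(\ell_q+\Lambda(s)+\sum_{j=1}^J\big(\sqrt{2^{-j}sj\eta}+j\eta\big)\Big)\le C\ell_q.$$

*Step 2: Entries near a jump.* Fix $(\tau',u')\in\mathcal T\times\mathcal N_J$, and let $t_i'=x_i^*+\langle g_i,u'\rangle$ for $i\in S$. The events $\big||t_i'|-\tau'\big|\le\eta$ are independent, and each has probability at most $4p(0)\eta$. There are $\exp(O(d\log(1/\eta)))$ pairs $(\tau',u')$. By Chernoff's bound, w.h.p. each pair has at most $Cd\log(1/\eta)$ such indices.

Given $(\tau,u)$ as in the lemma, choose a pair with $\tau\le\tau'\le\tau+\chi$ and $\|u-u'\|\le\eta\chi$. Put $t_i=x_i^*+\langle g_i,u\rangle$. By (5), at most $4N\eta^2\le d$ indices have $|t_i-t_i'|>\chi$. Call an index *bad* if it is of either kind. There are at most $m=\lceil Cd\log(1/\eta)\rceil$ bad indices.

The Gaussian norm bound and a union bound over subsets show that, w.h.p., every $m$-row submatrix of $G$ has norm at most $C\sqrt{m\log(1/\eta)}$. Since $|\psi|\le1$, the bad indices contribute at most
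$$CN^{-1}m\sqrt{\log(1/\eta)}\le C\eta\log^{3/2}(1/\eta)$$
to $\|Q(\tau,u)-Q(\tau',u')\|$.

*Step 3: The other entries.* Suppose $i\in S$ is not bad. If $|t_i'|<\tau'-\eta$, both arguments lie in the linear part of $\psi$, and $|t_i/\tau-t_i'/\tau'|\le C\chi/\eta\le C\eta$.

If $|t_i'|>\tau'+\eta$, then $|t_i|>\tau$ and the signs of $t_i$ and $t_i'$ agree. Moreover, $\tau/|t_i|$ and $\tau'/|t_i'|$ differ by at most $C\chi/\eta$. By (23), $r\mapsto\psi(1/r)$ is Hölder continuous of order $1-q$ on $(0,1)$. So the two values of $\psi$ differ by at most $C(\chi/\eta)^{1-q}=C\eta$.

By (5), these indices together contribute at most $C\eta$ to $\|Q(\tau,u)-Q(\tau',u')\|$. The errors in Steps 2 and 3 are both $o(\ell_q)$, and Lemma 5 follows. ∎
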